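# The critical bandwidth for convexity of two-sided chance constraints under kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Two-sided chance constraint; Gaussian mixture; Kernel density estimation; Convexity

## Abstract

A Gaussian kernel density estimate built from $N$ observations is a Gaussian mixture with proportional covariances. Two-sided chance constraints (TCCs) have a known convex formulation for such mixtures, but here it is guaranteed to be exact only at risk levels $\epsilon\le 1/(2N)$. We ask when the estimated TCC is convex at a fixed risk level. Suppose that the data come from a finite Gaussian mixture in a fixed dimension $n\ge2$ with covariances $\eta_k\Sigma$, that $\epsilon$ is below half the smallest weight, and that the kernel has covariance $h^2\Sigma$. We prove a sharp threshold at
$$h_*^2=(n-1)\,\max_k\eta_k\;\frac{\log\log N}{2\log N}.$$
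With probability tending to one, the feasible set is nonconvex for all $h\le(1-\delta)h_*$ and convex for all $(1+\delta)h_*\le h\le1$. Convexity therefore forces a probability error of order $\log\log N/\log N$. If one projection of the data has a positive continuous density with bounded hazard rate, no vanishing bandwidth gives convexity. Finally, we construct a mixture with two bandwidths and one extra component whose TCC is convex with high probability and whose error is $O_P(N^{-1/2})$. This last result holds at small fixed risk levels for any compactly supported mixing of Gaussians with covariances proportional to $\Sigma$.

## 1. Introduction

Generation, voltage, and line flows in a power system have both lower and upper limits. When renewable output is uncertain, a two-sided chance constraint (TCC) requires the two limits to hold together with probability at least $1-\epsilon$. Lubin, Bienstock, & Vielma (2015) proved that a TCC is convex under a Gaussian distribution when $\epsilon\le1/2$. Mohammadi Fathabad, Cheng, Pan, & Yang (2022) extended this to Gaussian mixture (GM) distributions with proportional covariances and applied it to AC optimal power flow (ACOPF). Their convex inner approximation is exact when $\epsilon$ is at most half the smallest mixture weight.

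One of their reasons for adopting GM distributions is that a Gaussian kernel density estimate (KDE) is a GM, so the model can approximate any distribution. However, a KDE has $N$ weights equal to $1/N$, and the exactness condition becomes $\epsilon\le1/(2N)$. This leaves a question open. Is the TCC under a KDE convex at the risk levels used in practice, and how does the answer depend on the bandwidth?

Two lines of research are relevant. First, eventual convexity results fix a distribution and establish convexity for small $\epsilon$ (van Ackooij & Malick, 2019; Zhang & Lisser, 2025). General GM chance constraints can be nonconvex and have been treated by mixed-integer methods (Dey, Mehrotra, & Subramanyam, 2025). The work closest to ours is Peña-Ordieres, Luedtke, & Wächter (2020). They illustrate that kernel smoothing removes artificial inward kinks of a sampled chance constraint, and they prove consistency and feasibility guarantees, but not convexity.

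Second, statisticians have studied the bandwidth at which a KDE becomes unimodal (Silverman, 1981; Mammen, Marron, & Fisher, 1992). It is known that outliers create spurious modes in the tails (Hall & York, 2001). Geshkovski, Rigollet, & Sun (2024) determine the order of the expected number of such modes for univariate Gaussian data and polynomially small bandwidths. We use the same comparison of signal and noise in the tails. Our problem requires it for a curvature matrix, in all directions at once, and at the edge of the sample.

The main contributions of this paper are as follows.

- For data from a finite GM that strictly satisfies the exactness condition above, with a kernel of the same shape, we find the critical bandwidth for convexity, including its constant (Theorem 2). It has order $\sqrt{\log\log N/\log N}$, which exceeds every bandwidth of the form $N^{-\beta}$. The least probability error compatible with convexity has order $\log\log N/\log N$ (Corollary 1).
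- We show that a single isolated observation destroys convexity. For any data with a projection whose density is positive and continuous and whose hazard rate is bounded, every vanishing bandwidth fails, even a data-driven one (Theorem 1).
- For compactly mixed Gaussian data with proportional covariances and a small fixed risk level, we construct a GM that has a convex TCC with high probability and error $O_P(N^{-1/2})$ (Theorem 3).

Section 2 describes the model. Section 3 states and proves the results. Section 4 discusses their implications for ACOPF, and Section 5 concludes.

## 2. Mathematical model

Throughout, the dimension $n\ge2$, the risk level $\epsilon\in(0,1/2)$, and the data distribution are fixed. We write "w.h.p." for "with probability tending to one as $N\to\infty$." Positive constants $c,C$ do not depend on $N$ and may change from line to line. We let $\phi$ be the standard normal density, $Q$ its upper tail probability, and $\psi(r):=r\phi(r)$.

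### 2.1. TCC under a kernel estimate

A TCC whose coefficients are affine in the decisions is an affine preimage of the set
$$\mathcal T(\pi,\epsilon):=\{(a,l,u)\in\mathbb R^{n+2}:\ \mathbb P_\pi(l\le a^\top\xi\le u)\ge1-\epsilon\},$$
where $\pi$ is the density of $\xi$. Let $V_\pi(a,u):=\mathbb P_\pi(a^\top\xi>u)$. For $a\ne0$, the TCC reads
$$V_\pi(a,u)+V_\pi(-a,-l)\le\epsilon. \tag{1}$$
For a unit vector $a$, let $f_\pi(a,\cdot)$ be the density of $a^\top\xi$. Fixing $a$ in $\mathcal T(\pi,\epsilon)$ gives a planar set, which we call the *slice* at $a$.

All Gaussian components below have covariance proportional to one fixed matrix $\Sigma\succ0$. After a linear change of variables, we take $\Sigma=I$.

Let $\xi_1,\dots,\xi_N$ be independent observations with density $p$, and let $k_h$ be the density of $\mathcal N(0,h^2I)$. The KDE and its mean are
$$\hat p_h:=\frac1N\sum_{i=1}^Nk_h(\cdot-\xi_i),\qquad p_h:=p*k_h.$$
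We write $(V,f)$, $(V_h,f_h)$, and $(\hat V_h,\hat f_h)$ for the functions associated with $p$, $p_h$, and $\hat p_h$, respectively. The error of a model $\pi$ is
$$\Delta(\pi):=\sup_{\|a\|=1,\,u}|V_\pi(a,u)-V(a,u)|.$$

### 2.2. Assumptions and standard tools

**Assumption 1.** We have $p=\int\mathcal N(\mu,\eta I)\,d\nu(\mu,\eta)$, where $\nu$ has compact support in $\mathbb R^n\times(0,\infty)$. Moreover, there are $\epsilon_1>\epsilon$ and $s_0>0$ such that, for all unit $a$,
$$V(a,u)\le\epsilon_1\quad\Longrightarrow\quad u-a^\top\mu\ge s_0\ \text{ for all }(\mu,\eta)\in\operatorname{supp}\nu. \tag{2}$$

Every compactly supported $\nu$ satisfies (2) when $\epsilon$ is small enough. We let $\eta_*$ be the largest value of $\eta$ on the support.

**Assumption 2.** We have $p=\sum_{k=1}^Kw_k\mathcal N(\mu_k,\eta_kI)$ with $\epsilon<\frac12\min_kw_k$.

This is the exactness condition of Mohammadi Fathabad et al. (2022), with strict inequality. It implies (2), and even (2) with $V_h$ in place of $V$, uniformly in $h$. Indeed, take $\epsilon_1\in(\epsilon,\frac12\min_k w_k)$ and use $V_h(a,u)\ge w_kQ\big((u-a^\top\mu_k)/\sqrt{\eta_k+h^2}\big)$.

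We use three standard results. Let $P$ be the law of $\xi_1$ and $P_N$ the empirical measure.

**(T1)** For a class $\mathcal S$ of finite Vapnik–Chervonenkis dimension, $\sup_{S\in\mathcal S}|P_N(S)-P(S)|=O_P(N^{-1/2})$ (van der Vaart & Wellner, 1996). Also, w.h.p.,
$$|P_N(S)-P(S)|\le C\Big(\sqrt{P(S)\log N/N}+\log N/N\Big)\quad\text{for all }S\in\mathcal S$$
(Boucheron, Bousquet, & Lugosi, 2005). We apply this to half-spaces, slabs, and intersections of a half-space with a ball or its complement.

**(T2)** For independent, identically distributed, centered $Y_i$ and $q\ge2$,
$$\mathbb E\Big|\sum_iY_i\Big|^q\le C_q\big((N\mathbb EY_1^2)^{q/2}+N\mathbb E|Y_1|^q\big)$$
(Rosenthal, 1970).

**(T3)** For a $C^1$ function $X$ on a cube $D\subset\mathbb R^m$ of side $\ell$, and $q>m$, Morrey's inequality gives
$$\sup_D|X|^q\le C_{m,q}\,\ell^{-m}\int_D\big(|X|^q+\ell^q\|\nabla X\|^q\big)$$
(Adams & Fournier, 2003).

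The function $x\mapsto Q((u-a^\top x)/h)$ is an average of indicators of half-spaces. Hence (T1) gives
$$\sup_{h,a,u}|\hat V_h(a,u)-V_h(a,u)|=O_P(N^{-1/2}). \tag{3}$$
Similarly, $\phi(r)=\int_0^\infty\mathbf 1\{|r|\le t\}\,t\phi(t)\,dt$ expresses $\hat f_h$ through slabs. On any set of directions where $f$ is bounded, we obtain w.h.p., for all $h$ and $u$,
$$|\hat f_h(a,u)-f_h(a,u)|\le C\Big(\sqrt{\tfrac{\log N}{Nh}}+\tfrac{\log N}{Nh}\Big). \tag{4}$$

## 3. Convexity analysis for TCC

We first give a sufficient condition for convexity and then an obstruction to it. Section 3.3 shows that they meet at the same bandwidth. Section 3.4 modifies the estimator to remove the obstruction.

### 3.1. Curvature

For a smooth, rapidly decaying function $\pi$, a unit vector $a$, and $u\in\mathbb R$, define a quadratic form on $\{(v,d)\in\mathbb R\times\mathbb R^n:d\perp a\}$ by
$$M_\pi(a,u)[v,d]:=-\int_{a^\top x=u}(v-d^\top x)^2\,a^\top\nabla\pi(x)\,dx. \tag{5}$$
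Such expressions are familiar from second derivatives of value-at-risk (Gouriéroux, Laurent, & Scaillet, 2000). The form is linear in $\pi$. For $\pi=\mathcal N(m,\sigma^2I)$ and $r=(u-a^\top m)/\sigma$, direct calculation gives
$$M_\pi(a,u)[v,d]=\psi(r)\Big(\frac{(v-d^\top m)^2}{\sigma^2}+\|d\|^2\Big)=\frac{\partial^2}{\partial t^2}V_\pi(a+td,u+tv)\Big|_{t=0}. \tag{6}$$
In particular, a component whose mean satisfies $a^\top m\le u$ contributes a positive semidefinite form.

**Proposition 1.** *Let $\pi$ be a finite GM with covariances proportional to $I$. If $M_\pi(a,u)\succeq0$ whenever $\|a\|=1$ and $V_\pi(a,u)\le\epsilon$, then $\mathcal T(\pi,\epsilon)$ is convex.*

**Proof.** Write $z=(a,l,u)$, let $G(z)$ be the left side of (1), and let $e=(0,-1,1)$. For $a\ne0$, the function $s\mapsto G(z+se)$ decreases from $2$ to $0$ with negative derivative. Thus $G(z+\omega(z)e)=\epsilon$ defines a smooth function $\omega$ on $\{a\neq0\}$. It satisfies $|\omega(z)-\max\{l,-u\}|\le C_\pi\|a\|$, so it extends continuously to $a=0$. Moreover, $\mathcal T(\pi,\epsilon)=\{\omega\le0\}$.

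Consider a line $z(t)$ that avoids $\{a=0\}$. Put $\bar z=z+\omega(z)e$ and $y=\bar z'$, where primes denote derivatives in $t$. Differentiating $G(\bar z)=\epsilon$ twice gives
$$\nabla G^\top y=0,\qquad y^\top\nabla^2G\,y+\omega''\,\nabla G^\top e=0.$$

Since $G$ is homogeneous of degree zero, $\nabla G^\top\bar z=0$ and $\nabla^2G\,\bar z=-\nabla G$. Adding a multiple of $\bar z$ to $y$ therefore leaves $y^\top\nabla^2G\,y$ unchanged. After doing so and rescaling, we may assume that $\bar z=(a,l,u)$ has $\|a\|=1$ and that $y=(d,v_l,v_u)$ has $d\perp a$. By (6),
$$y^\top\nabla^2G\,y=M_\pi(a,u)[v_u,d]+M_\pi(-a,-l)[-v_l,-d]\ge0,$$
because both tail probabilities at $\bar z$ are at most $\epsilon$. Hence $\omega''\ge0$.

Since $n\ge2$, every line is a limit of lines that avoid $\{a=0\}$. By continuity, $\omega$ is convex. □

Under Assumption 1, suppose that $u-a^\top\mu\ge s_0$ on the support of $\nu$, and let $0\le h\le1$. Each component of $p_h$ then has $r\ge c(1+|u|)$, and its bracket in (6) is at least $c(v^2+\|d\|^2)$. Therefore,
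$$M_{p_h}(a,u)\succeq c\,(1+|u|)\,f_h(a,u)\,I. \tag{7}$$

The next lemma bounds the sampling error of the curvature, including at points with very few observations nearby. For a measurable weight $\chi:\mathbb R^n\to[0,1]$, let
$$\hat p_{\chi,h}:=\frac1N\sum_{i=1}^N\chi(\xi_i)k_h(\cdot-\xi_i).$$

**Lemma 1.** *Under Assumption 1, let $\gamma>0$, $U\ge2$, $0<h_0\le1$, and $\Lambda:=U/h_0$. With probability at least $1-C\Lambda^{-2}$, for all unit $a$, $|u|\le U$, and $h\in[h_0,1]$,*
$$\big\|M_{\hat p_{\chi,h}}(a,u)-M_{(\chi p)*k_h}(a,u)\big\|\le\Lambda^\gamma\,\frac{1+\sqrt B}{Nh^2},\qquad B:=Nhf_h(a,u).$$
*The constant $C$ depends only on $n$, $\nu$, and $\gamma$.*

**Proof.** Regard $z=(a,u,h)$ as a point of $\mathbb R^{n+2}$, replacing $a$ by $a/\|a\|$ in all formulas. Put
$$\Pi=I-aa^\top,\qquad r=(u-a^\top\xi)/h,\qquad y=(1,-\Pi\xi).$$
By (6), $Nh^2M_{\hat p_{\chi,h}}$ is represented by the matrix $\sum_iY(z;\xi_i)$, where
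$$Y(z;\xi)=\chi(\xi)\psi(r)\big(yy^\top+h^2\operatorname{diag}(0,\Pi)\big).$$
Let $X(z)$ be this sum minus its expectation.

Cover the parameter set by at most $C\Lambda^{2n+5}$ cubes of side $\ell=ch_0/U^2$. On these cubes,
$$\|\nabla_zr\|\le C(1+\|\Pi\xi\|+|r|)/h,\qquad\|\nabla_zy\|\le C\|\xi\|\le C(U+\|\Pi\xi\|+|r|).$$
It follows that
$$\|Y\|+\ell\|\nabla_zY\|\le C(1+|r|)^3\phi(r)(1+\|\Pi\xi\|)^3.$$

For $q\ge2$, the $q$th power of the right side is at most $C_q\phi(r)(1+\|\Pi\xi\|)^{3q}$. Given $(\mu,\eta)$, the vector $\Pi\xi$ is independent of $r$ and has uniformly bounded moments. Also, $N\mathbb E\phi(r)=B$. Hence (T2), applied entrywise, yields
$$\mathbb E\|X\|^q+\ell^q\,\mathbb E\|\nabla X\|^q\le C(B^{q/2}+B)\le C(1+\sqrt B)^q.$$

The explicit form of $f_h$ gives $\|\nabla_z\log B\|\le CU^2/h_0$, so $B$ varies by a bounded factor on each cube. For $q>n+2$, (T3) and Markov's inequality show that the claimed bound fails on a given cube with probability at most $C\Lambda^{-\gamma q}$. Choosing $q$ with $\gamma q\ge2n+7$ and summing over the cubes completes the proof. □

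### 3.2. Isolated observations

At a boundary point of a TCC, almost all the risk may lie in one tail. The other limit then lies among the most extreme observations, where the KDE can be irregular.

**Definition 1.** An observation $\xi_j$ is *$h$-isolated* in the unit direction $a$ if
$$\sum_{i\ne j}Q\Big(\frac{a^\top\xi_j-a^\top\xi_i}{h}-3\Big)\le0.01.$$

**Proposition 2.** *Let $\mathcal A$ be a compact set of unit vectors such that $f$ is bounded, positive, and continuous on $\mathcal A\times\mathbb R$. Let $N^{-1/4}\le h_N\to0$. Then w.h.p. the following holds for every $a\in\mathcal A$. If some observation is $h_N$-isolated in direction $a$, then the slice of $\mathcal T(\hat p_h,\epsilon)$ at $a$ is nonconvex for every $h\in(0,h_N]$.*

**Proof.** We work on the events in (T1) and (4), and omit $a$ from the notation. Put $x_i=a^\top\xi_i$, and label the isolated observation $1$. Isolation implies $x_1-x_i>3h_N$ for all $i\ne1$. Thus the observation is $h$-isolated for every $h\le h_N$, and
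$$\hat V_h(u)\le2/N\quad\text{for all }u\ge x_1-3h_N. \tag{8}$$

When $\hat V_h(u)<\epsilon$, let $L(u)$ be the quantile of the projected KDE with lower tail probability $\epsilon-\hat V_h(u)$. The slice is $\{(l,u):l\le L(u)\}$, so it is convex only if $L$ is concave. We have
$$L'(u)=\hat f_h(u)/\hat f_h(L(u)).$$
By (3) and (8), for $u\ge x_1-3h_N$ the value $L(u)$ converges to the true lower $\epsilon$-quantile $l_a$, uniformly in $a$, $h$, and $u$. We consider two cases.

(i) Suppose that $h\ge N^{-1/2}$. By (4), $\hat f_h(L(u))=(1+o(1))f(a,l_a)$ for these $u$. Since $\phi(r)\le Q(r-1)$ for $r\ge1$, isolation gives
$$Nh\hat f_h(x_1-2h)\le\phi(2)+0.01<0.07,\qquad Nh\hat f_h(x_1)\ge\phi(0)>0.39.$$
Hence $L'(x_1)>L'(x_1-2h)$, and $L$ is not concave.

(ii) Suppose that $h<N^{-1/2}$. Set $u_0=x_1-3h_N$, $u_1=x_1-h$, and $u_2=x_1+h$. The isolated observation alone places mass at least $1/(2N)$ on $[u_1,u_2]$. By (4), $\hat f_h\le CN^{-1/2}/h$ everywhere. Therefore,
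$$\frac{L(u_2)-L(u_1)}{u_2-u_1}\ge cN^{-1/2}.$$

The KDE mass of an interval is an average of the empirical masses of its translates. By (T1), for a large constant $C_1$, every interval of length $C_1\log N/N$ near $l_a$ thus has KDE mass greater than $2/N$. Together with (8), this gives
$$\frac{L(u_1)-L(u_0)}{u_1-u_0}\le\frac{C_1\log N}{2Nh_N}\le C_1N^{-3/4}\log N.$$
For large $N$ the slope increases from the first interval to the second, so again $L$ is not concave. □

Our first theorem makes no mixture assumption on the data.

**Theorem 1.** *Fix a unit vector $a$ for which $f(a,\cdot)$ is bounded, positive, and continuous. Suppose that*
$$\frac{f(a,u)}{V(a,u)}\le\lambda_N\quad\text{whenever }V(a,u)\ge N^{-2},$$
*where $1\le\lambda_N\le N^{1/5}$. If $h_N\lambda_N\to0$, then w.h.p. the slice of $\mathcal T(\hat p_h,\epsilon)$ at $a$ is nonconvex for all $h\le h_N$.*

*In particular, if the hazard rate $f(a,\cdot)/V(a,\cdot)$ is bounded, then $\mathcal T(\hat p_{\hat h},\epsilon)$ is nonconvex w.h.p. for every data-driven bandwidth $\hat h$ that tends to zero in probability.*

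**Proof.** We may increase $h_N$ so that $h_N\ge N^{-1/4}$. Let $J=1/(h_N\lambda_N)\to\infty$ and $x_i=a^\top\xi_i$. The variables $W_i=V(a,x_i)$ are independent and uniform, and w.h.p. all of them exceed $N^{-2}$.

Let $j$ index the largest $x_i$. Integrating the hazard rate gives $(x_j-x_i)/h_N\ge J\log(W_i/W_j)$. Since $Q(t-3)\le Ce^{-t}$, the sum in Definition 1 is at most $C\sum_{i\ne j}(W_j/W_i)^J$. Moreover,
$$\mathbb E\sum_{i\ne j}(W_j/W_i)^J=N(N-1)\int_0^1(1-s)^{N-2}\int_s^1(s/t)^J\,dt\,ds\le\frac1{J-1}.$$
Thus $\xi_j$ is $h_N$-isolated w.h.p., and Proposition 2 applies.

For the last statement, choose a deterministic $h_N\to0$ such that $\hat h\le h_N$ w.h.p. □

Laplace, logistic, and Student $t$ projections all have bounded hazard rates.

### 3.3. Selection of the bandwidth

For Gaussian tails, a sufficiently large vanishing bandwidth does give convexity. Its size is determined by the most isolated observation over all directions. Define
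$$h_*:=\sqrt{\frac{(n-1)\,\eta_*\log\log N}{2\log N}}.$$

**Theorem 2.** *Under Assumption 2, fix $\delta\in(0,1)$. Then w.h.p.:*

*(a) $\mathcal T(\hat p_h,\epsilon)$ is convex for every $h\in[(1+\delta)h_*,1]$;*

*(b) $\mathcal T(\hat p_h,\epsilon)$ is nonconvex for every $h\in(0,(1-\delta)h_*]$.*

**Proof.** Write $\xi_i=\mu_{k(i)}+\sqrt{\eta_{k(i)}}\,Z_i$, where the $Z_i$ are standard normal vectors. We use the tail estimate
$$\mathbb P(\|Z_i\|>R)\asymp R^{n-2}e^{-R^2/2}\quad\text{as }R\to\infty. \tag{9}$$

*Part (a).* Set
$$h_0=(1+\delta)h_*,\qquad R^2=2\log N+(n-2+\delta)\log\log N.$$
By (9), w.h.p. all $\|Z_i\|\le R$. Apply Lemma 1 with $\chi=1$, $\gamma=\delta/8$, and $U=C\sqrt{\log N}$ large enough to bound all $\|\xi_i\|$. Then $\Lambda\to\infty$ and $\Lambda\le C\log N$.

Take $h\in[h_0,1]$, a unit $a$, and $u$ with $\hat V_h(a,u)\le\epsilon$. By Proposition 1, it suffices to prove $M_{\hat p_h}(a,u)\succeq0$. If $u\ge\max_ia^\top\xi_i$, this follows from (6). Suppose therefore that $u<a^\top\xi_i$ for some $i$, and put $k=k(i)$.

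By (3), $V_h(a,u)\le\epsilon_1$, so (7) applies. We also have $|u|\le U$ and $0<u-a^\top\mu_k\le\sqrt{\eta_k}R$. With $b^2=h_0^2/\eta_*$, the contribution of component $k$ to $f_h$ gives
$$B\ge cNh_0\exp\Big(-\frac{R^2}{2(1+b^2)}\Big).$$
Now $h_0\ge c(\log N)^{-1/2}$ and
$$\frac{R^2}{2(1+b^2)}=\log N+\frac{n-2+\delta-(1+\delta)^2(n-1)}{2}\log\log N+o(1).$$
Consequently,
$$B\ge c(\log N)^{[(n-1)((1+\delta)^2-1)-\delta]/2}\ge c(\log N)^{\delta/2}. \tag{10}$$

By (7) and Lemma 1,
$$Nh^2M_{\hat p_h}(a,u)\succeq\big(c\,h(1+|u|)B-\Lambda^{\delta/8}(1+\sqrt B)\big)I.$$
If $h(1+|u|)\ge1$, the coefficient is positive by (10). Otherwise $|u|\le1/h_0=o(\sqrt{\log N})$. Then $f_h(a,u)\ge N^{-o(1)}$ and $B\ge N^{1-o(1)}$, so the coefficient is again positive. All these estimates are uniform in $(a,u,h)$.

*Part (b).* Set
$$h_N=(1-\delta)h_*,\qquad b=h_N/\sqrt{\eta_*},\qquad R^2=2\log N+(n-2-\delta/2)\log\log N.$$
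Among the components with $\eta_k=\eta_*$, there is one whose mean $\mu_*$ maximizes $a^\top\mu_k$ on a set $\mathcal U$ of unit vectors with positive surface measure. Define
$$A=\{\mu_*+\sqrt{\eta_*}\,sa:\ a\in\mathcal U,\ s\ge R\}.$$
By (9), $NP(A)\ge c(\log N)^{\delta/4}\to\infty$, while $P(A)\to0$. Thus w.h.p. some observation lies in $A$. Let $\xi_j=\mu_*+\sqrt{\eta_*}sa$ be the first one. Given $j$ and $\xi_j$, each other observation has density at most $2p$.

The conditional expectation of the sum in Definition 1, at bandwidth $h_N$, is therefore at most $2NV_{h_N}(a,t)$, where $t=a^\top\xi_j-3h_N$. For large $N$, no component has a larger tail probability at $t$ than the chosen one. This holds for $\eta_k=\eta_*$ because $a\in\mathcal U$, and for $\eta_k<\eta_*$ because $t\to\infty$. Hence
$$2NV_{h_N}(a,t)\le2NQ\Big(\frac{R-3b}{\sqrt{1+b^2}}\Big)\le\frac{CN}{R}\exp\Big(-\frac{R^2}2+\frac{R^2b^2}2+3bR\Big).$$
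Since $bR=O(\sqrt{\log\log N})$, the right side is at most
$$(\log N)^{(n-1)((1-\delta)^2-1)/2+\delta/4+o(1)}\le(\log N)^{-\delta/4+o(1)}.$$
By Markov's inequality, $\xi_j$ is $h_N$-isolated w.h.p. Proposition 2, with $\mathcal A$ the unit sphere, completes the proof. □

Because Theorem 2 holds for all bandwidths simultaneously, it applies to every bandwidth selection rule.

**Corollary 1.** *Under Assumption 2, w.h.p.,*
$$c\,\frac{\log\log N}{\log N}\le\inf\{\Delta(\hat p_h):\ h>0,\ \mathcal T(\hat p_h,\epsilon)\text{ is convex}\}\le C\,\frac{\log\log N}{\log N}.$$

**Proof.** We have $\Delta(p_h)\le Ch^2$. Fix $(a,u)$ with $u>a^\top\mu_k$ for all $k$. Then $V_h(a,u)$ is increasing in $h^2$, with positive derivative at zero, so $\Delta(p_h)\ge c\min\{h^2,1\}$. Combine these bounds with (3) and Theorem 2. □

**Remark 1.** The large threshold is caused by two-sidedness. For the one-sided constraint $\hat V_h(a,u)\le\epsilon$, the proof of Proposition 1 needs $M_{\hat p_h}\succeq0$ only where $\hat V_h=\epsilon$, and $u$ is bounded there. For $h=N^{-\beta}$ with $0<\beta<1/3$, (7) gives mean curvature at least $c$, and Lemma 1 gives an error $O(N^\gamma(Nh^3)^{-1/2})$ for any $\gamma>0$. Thus, under Assumption 2 and at the usual bandwidth $N^{-1/(n+4)}$, each one-sided constraint is convex w.h.p., while the TCC is not.

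### 3.4. Tight convex approximation

The loss in Corollary 1 can be avoided within the class of GM distributions with proportional covariances. We give outlying observations wider kernels, in the spirit of Abramson (1982). We also add one wide component of small weight, as in the defensive mixtures of Hesterberg (1995).

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $\bar\xi$ be the sample mean, and set
$$\hat R=\max_i\|\xi_i\|,\qquad\rho=\lceil0.45\hat R\rceil,\qquad\chi(x)=\chi_0(\|x\|-\rho),$$
$$h=N^{-1/4},\qquad g=N^{-0.16},\qquad\theta=N^{-1/2}.$$
Our estimator is
$$\tilde p:=(1-\theta)\big(\hat p_{\chi,h}+\hat p_{1-\chi,g}\big)+\theta\,\mathcal N(\bar\xi,\hat R^2I). \tag{11}$$
It has at most $2N+1$ components and requires no knowledge of $\nu$.

**Theorem 3.** *Under Assumption 1, $\Delta(\tilde p)=O_P(N^{-1/2})$, and w.h.p. $\mathcal T(\tilde p,\epsilon')$ is convex for every $\epsilon'\in(0,\epsilon]$. Consequently, if $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$, then w.h.p.*
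$$\mathcal T(p,\epsilon-2\delta_N)\subseteq\mathcal T(\tilde p,\epsilon-\delta_N)\subseteq\mathcal T(p,\epsilon),$$
*and the middle set is convex.*

**Proof.** First, we collect some estimates. As $t\to\infty$, both $\log P(\|\xi\|>t)$ and $\log f(a,t)$ equal $-(1+o(1))t^2/(2\eta_*)$, uniformly in $a$. Hence $\hat R^2=(2\eta_*+o_P(1))\log N$. With $U=2\sqrt{\eta_*\log N}$, we have w.h.p. $\hat R\le U$ and
$$0.2\le\frac{\rho^2}{2\eta_*\log N}\le0.205. \tag{12}$$
For every integer $\rho$ satisfying (12) and large $N$,
$$f(a,u)\ge N^{-0.21}\ \text{ for }|u|\le\rho,\qquad\int_{\|x\|\ge\rho-1}(1+\|x\|)^2p(x)\,dx\le N^{-0.19}. \tag{13}$$
For $\zeta\in\{\chi,1-\chi\}$, the Gaussian form of the components gives
$$\|\nabla^2(\zeta p)(x)\|\le C(1+\|x\|)^2p(x),\qquad p(x+y)\le p(x)e^{C(1+\|x\|)\|y\|}. \tag{14}$$

Second, we bound the error. Taylor's formula gives
$$\|(\zeta p)*k_b-\zeta p\|_{L^1}\le Cb^2\|\nabla^2(\zeta p)\|_{L^1}.$$
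By (13) and (14), the total smoothing bias is at most $C(h^2+g^2N^{-0.19})=O(N^{-1/2})$.

Each function $\zeta(x)Q((u-a^\top x)/b)$ is an average of indicators of half-spaces intersected with a ball or its complement. By (T1), the sampling error is $O_P(N^{-1/2})$, uniformly in $\rho$. The wide component changes probabilities by at most $\theta$. Thus $\Delta(\tilde p)=O_P(N^{-1/2})$, which also gives the two inclusions.

Third, we compare the mean curvatures with $M_p$. For $b\in\{h,g\}$, integrating (14) against $k_b$ gives
$$\|\nabla((\zeta p)*k_b)(x)-\nabla(\zeta p)(x)\|\le Cb(1+\|x\|)^2e^{Cb^2(1+\|x\|)^2}p(x).$$
Insert this bound into (5). For $|u|\le U$ we have $b|u|\le1$, and under each component the part of $x$ orthogonal to $a$ is Gaussian with bounded parameters. Therefore,
$$\|M_{(\zeta p)*k_b}(a,u)-M_{\zeta p}(a,u)\|\le CbU^2f(a,u)=o(1)f(a,u). \tag{15}$$
On the same range, $f_b(a,u)\le Cf(a,u)$.

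Fourth, we bound the fluctuations. Apply Lemma 1 with $h_0=h$ and $\gamma=0.005$ to both weights, for each of the at most $U$ integers in (12). Since $U\Lambda^{-2}\to0$, all these bounds hold together w.h.p. Writing $f=f(a,u)$, they give
$$\|M_{\hat p_{1-\chi,g}}-M_{((1-\chi)p)*k_g}\|\le CN^{0.005}\big(N^{-0.68}+N^{-0.26}\sqrt f\big)\le o(1)f+CN^{-0.505} \tag{16}$$
for $|u|\le U$. For $|u|\le\rho$, they and (13) give
$$\|M_{\hat p_{\chi,h}}-M_{(\chi p)*k_h}\|\le CN^{0.005}\big(N^{-1/2}+N^{-1/8}\sqrt f\big)=o(1)f. \tag{17}$$

Finally, take a unit $a$ and $u$ with $V_{\tilde p}(a,u)\le\epsilon$. By Proposition 1, it suffices to prove $M_{\tilde p}(a,u)\succeq0$. If $u\ge\hat R$, every component mean $m$ satisfies $a^\top m\le u$, and (6) applies. Suppose therefore that $u<\hat R$.

The error bound gives $V(a,u)\le\epsilon_1$. By (2) and (7), $u\ge-C$ and $M_p\succeq cfI$. Since $\bar\xi\to\int\mu\,d\nu$ in probability, we also have $u-a^\top\bar\xi\ge s_0/2$. By (6), the wide component contributes at least $c\theta U^{-3}I$.

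- If $u<\rho$, add (15)–(17) and use $M_{\chi p}+M_{(1-\chi)p}=M_p$.
- If $u\ge\rho$, then $M_{\hat p_{\chi,h}}\succeq0$ by (6). Also, $\chi$ and $\nabla\chi$ vanish on the hyperplane $a^\top x=u$, so $M_{(1-\chi)p}=M_p$. Only (15) and (16) are needed.

In both cases,
$$M_{\tilde p}(a,u)\succeq\big((c-o(1))f+cN^{-1/2}U^{-3}-CN^{-0.505}\big)I\succeq0$$
for large $N$. This covers every $\epsilon'\le\epsilon$ at once. □

## 4. Implications for chance-constrained ACOPF

### 4.1. Generator limits

Under the affine response policy in Mohammadi Fathabad et al. (2022), a generator with set point $p_g$ and participation factor $\alpha_g>0$ must satisfy
$$\mathbb P(\underline P_g\le p_g-\alpha_g\Xi\le\overline P_g)\ge1-\epsilon,$$
where $\Xi$ is the total forecast error. The map
$$(p_g,\alpha_g)\mapsto\big((p_g-\overline P_g)/\alpha_g,\ (p_g-\underline P_g)/\alpha_g\big)$$
is a projective bijection onto $\{l<u\}$, so it preserves convexity in both directions. This constraint is therefore convex on $\alpha_g>0$ exactly when the slice in the direction of $\Xi$ is convex. For finite GM data, Theorem 1 applies with $\lambda_N=C\sqrt{\log N}$. Hence the constraint is nonconvex w.h.p. whenever $h=o((\log N)^{-1/2})$.

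A nonconvex slice has spurious local optima. Choose $u_1<u_2$ and $\kappa$ with $L'(u_1)<\kappa<L'(u_2)$. The function $L(u)-\kappa u$ tends to $-\infty$ at both ends of its domain, so it has a local maximum on each side of $[u_1,u_2]$. The difference between the maxima on the two sides is strictly monotone in $\kappa$. For all but at most one such $\kappa$, minimizing $\kappa u-l$ over the slice thus has a local solution that is not global.

This argument gives no lower bound on the resulting cost gap. The irregularity found in Proposition 2 involves a probability mass of order $1/N$.

### 4.2. Solution methods

The inner approximation of Mohammadi Fathabad et al. (2022) requires every component mean to lie between the limits. For a KDE, this means $l\le a^\top\xi_i\le u$ for all $i$. By (T1), w.h.p. every accepted decision then has true violation probability $O(\log N/N)$, whatever the value of $\epsilon$.

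The set in Theorem 3 uses the whole risk budget asymptotically. It is the sublevel set of the convex function $\omega$ from Proposition 1. Evaluating $\omega$ is a scalar root-finding problem, and its gradient supplies valid cutting planes. We do not give a conic representation of this set.

## 5. Conclusion

For finite GM data under Assumption 2, a kernel estimate of a TCC becomes convex at the bandwidth $h_*$, and convexity costs an error of order $\log\log N/\log N$. For data with a regular projection of bounded hazard rate, no vanishing bandwidth suffices. Under Assumption 1, two bandwidths and one additional component give convexity together with an error of order $N^{-1/2}$.

These results are asymptotic, with the dimension fixed, and we report no computational experiments. Theorems 2 and 3 also assume that the kernel shape $\Sigma$ matches that of the data components. The exponents in (11) were chosen for the proof and would need tuning at practical sample sizes. Extensions to an estimated kernel shape, to growing dimension, and to sharp constants for non-Gaussian tails remain open.
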